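# A SHORT PROOF OF THE OPTIMAL RATE OF CONVERGENCE FOR NONPARAMETRIC CHANGE-POINT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Suppose that the marginal law of a dependent, possibly nonstationary sequence $X_1,\dots,X_n$ changes at an unknown time $n\theta$. Ben Hariz, Wylie and Zhang obtained rates of convergence for estimators of $\theta$ that maximize a seminorm of a weighted difference of empirical measures. In particular, they showed that the rate $1/n$ survives long-range dependence. We give a short, self-contained proof. An exact identity yields one pathwise inequality that is valid at every candidate location, so that neither a preliminary consistency proof nor a local expansion is needed. The argument also replaces the bracketing number in their rate by its square root. A condition on the brackets, used tacitly in the original proof, is stated explicitly and shown to be indispensable.

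**1. Introduction.** In the nonparametric change-point problem one must locate the time at which the distribution of a sequence changes, without a model for the distribution on either side. The usual method is to split the sample where the two empirical measures differ most. This paper concerns the accuracy of that method for dependent observations.

For independent observations, estimators of this kind were studied by Carlstein [5]. Dümbgen [6] formulated them in terms of random seminorms and obtained the rate $O_p(n^{-1})$. Ferger [8] gave tail bounds for maximizers of weighted empirical processes.

Under long-range dependence, changes in the mean were treated by Kokoszka and Leipus [9], by Lavielle and Moulines [10], who derived the $1/n$ rate for least squares from a Hájek–Rényi inequality, and by Ben Hariz and Wylie [1]. The general nonparametric result is due to Ben Hariz, Wylie and Zhang [2, 3], and was extended in [12] to changes near the ends of the sample. The proof in [3] has two stages. Consistency is proved using shells at the ends of the sample. The rate then follows from a Taylor expansion of the weight and a second system of shells at the change-point. Both stages rely on a maximal inequality of Móricz [11], and both are repeated with a projection argument for uncountable families of functions. We are not aware of a simpler proof in this generality.

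In this paper both theorems of [3] and their corollaries are deduced from one finite-sample bound. As in [3, (4.26)], we compare the statistic at a candidate location with a multiple of the statistic at the change-point. The simplification comes from computing the difference exactly: it is the cumulative sum statistic of a stretch of data that contains no change. This gives a single inequality, valid both near the change-point and near the ends of the sample.

The other ingredients are standard, and we include their proofs. The maximal inequality uses the Rademacher–Menshov dyadic argument (see [11] and [14, Proposition 1]), with weights inserted in the manner of [7] and [10]. Brackets are used as in the Glivenko–Cantelli theorem [13, Theorem 2.4.1]. Pathwise reductions to normalized increments of the noise are also familiar for changes in the mean; see [4, Lemma C.22] for a recent example.

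**2. Main results.** Let $X_1,\dots,X_n$ take values in a measurable space $E$, with $\mathscr L(X_i)=P_n$ for $i\le n\theta$ and $\mathscr L(X_i)=Q_n$ for $i>n\theta$, where $0<\theta<1$. Put $\tau=[n\theta]$ and $\theta_n=\tau/n$, and take $n$ large enough that $\tau\ge1$. For a fixed $0\le\gamma<1$, the estimator is

$$\hat\theta_n=\frac1n\min\Big(\arg\max_{1\le k<n}N(D_k)\Big),\tag{2.1}$$

where

$$D_k=\Big[\frac kn\Big(1-\frac kn\Big)\Big]^{1-\gamma}\Big(\frac1k\sum_{i\le k}\delta_{X_i}-\frac1{n-k}\sum_{i>k}\delta_{X_i}\Big).\tag{2.2}$$

Here $N$ is a seminorm on finite signed measures, and it may depend on the data. It will be dominated in terms of a nonrandom family $\mathcal F$ of measurable functions. We write

$$\nu(f)=\int f\,d\nu,\qquad \|f\|=\sup_n\big(P_n(f^2)+Q_n(f^2)\big)^{1/2}.$$

An *interval* is a nonempty set $I=(a,b]=\{a+1,\dots,b\}\subset\{1,\dots,n\}$. Its length is $|I|=b-a$, and we set

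$$S_I=\sum_{i\in I}\big[\delta_{X_i}-\mathscr L(X_i)\big].\tag{2.3}$$

ASSUMPTION 1. For some $C,\rho>0$ not depending on $n$,

$$|\mathrm{corr}(f(X_i),f(X_{i+m}))|\le Cm^{-\rho}\qquad(f\in\mathcal F,\ 1\le i<i+m\le n).\tag{2.4}$$

Fix any $0<\epsilon<1$ and let $\bar\rho=\min(1-\epsilon,\rho)$. With $C_0^2=1+2C/(1-\bar\rho)$, summing the covariances gives

$$\mathbb E\,S_I(f)^2\le\|f\|^2|I|\Big(1+2C\sum_{1\le m<|I|}m^{-\bar\rho}\Big)\le C_0^2\|f\|^2|I|^{2-\bar\rho}.\tag{2.5}$$

The size of the change is described by a positive sequence $b_n$ such that

$$\mathbb P[N(P_n-Q_n)>b_n]\to1.\tag{2.6}$$

Its square is to be compared with

$$v_n=n^{-\bar\rho}\big(1+\ln(n)\mathbb 1_{\gamma=1-\bar\rho/2}\big)+n^{2\gamma-2}.$$

The first theorem concerns seminorms dominated by a weighted sum.

THEOREM 1. *Let $\mathcal F$ be countable and satisfy Assumption 1. Suppose that*

$$N(\nu)\le\sum_{f\in\mathcal F}d(f)|\nu(f)|,\tag{2.7}$$

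*where $d(f)>0$ and $\sum_f d(f)\|f\|<\infty$. If* (2.6) *holds and $v_n/b_n^2\to0$, then*

$$\hat\theta_n-\theta=O_p\big(n^{-1}b_n^{-2/\bar\rho}\big).$$

Since $v_n\to0$, taking $b_n$ constant gives the optimal rate.

COROLLARY 1. *Let $\mathcal F$ and $N$ be as in Theorem 1. If* (2.6) *holds with $b_n\ge b>0$, then $\hat\theta_n-\theta=O_p(n^{-1})$.*

For seminorms dominated by a supremum, the size of $\mathcal F$ is measured by brackets $[l,u]=\{f:l\le f\le u\}$ with integrable end points.

ASSUMPTION 2. There are a constant $A>0$ and positive integers $J(\eta)$, $\eta>0$, with the following property. For all $\eta$ and $n$, the family $\mathcal F$ is covered by at most $J(\eta)$ brackets $[l,u]$ such that $P_n(u-l)\le\eta$, $Q_n(u-l)\le\eta$ and

$$\mathbb E\,S_I(g)^2\le A^2|I|^{2-\bar\rho}\qquad\text{for } g\in\{l,u\}\text{ and all intervals } I.\tag{2.8}$$

In [3], $J(\eta)$ is the bracketing number $N_{[\,]}(\eta,\mathcal F,\|\cdot\|_X)$ for a norm satisfying $P_n(|f|)+Q_n(|f|)\le\|f\|_X$. Condition (2.8) is not printed in the statement there, but it is used in the proof. That proof treats the centers and half-widths of the brackets as members of $\mathcal F$ and applies the maximal inequality to them; see [3, (4.18), (4.20) and (4.33)]. Since $\sup_{\mathcal F}\|f\|<\infty$ there, this convention implies (2.8), by (2.5) and Minkowski's inequality. Example 2 shows that the theorem is false if no dependence condition is placed on the brackets.

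THEOREM 2. *Let $\mathcal F$ satisfy Assumptions 1 and 2 and $\sup_{f\in\mathcal F}\|f\|<\infty$. Suppose that* (2.6) *holds and that*

$$N(\nu)\le\sup_{f\in\mathcal F}|\nu(f)|.\tag{2.9}$$

*Let $0<\eta_n\le(1-\gamma)\theta(1-\theta)b_n/7$ for all large $n$. If $J(\eta_n)v_n/b_n^2\to0$, then*

$$\hat\theta_n-\theta=O_p\Big(n^{-1}\big[b_n^{-1}J(\eta_n)^{1/2}\big]^{2/\bar\rho}\Big).$$

Taking both $b_n$ and $\eta_n$ constant gives the optimal rate, however fast $J$ grows.

COROLLARY 2. *Let $\mathcal F$ and $N$ be as in Theorem 2. If* (2.6) *holds with $b_n\ge b>0$, then $\hat\theta_n-\theta=O_p(n^{-1})$.*

REMARK 1. The theorems of [3] are stated in terms of

$$a_n=n^{-\bar\rho/2}\big(1+\ln(n)\mathbb 1_{\gamma=1-\bar\rho/2}\big)+n^{\gamma-1},$$

and $v_n\le a_n^2$. Theorem 1 of [3] assumes $a_n/b_n\to0$ and has the same conclusion as Theorem 1 above. Theorem 2 of [3] takes $\eta_n=b_n\varepsilon_n$ with $\varepsilon_n\to0$, assumes $J(\eta_n)a_n/b_n\to0$, and gives the rate $n^{-1}[b_n^{-1}J(\eta_n)]^{2/\bar\rho}$. Since $J\ge1$, it follows from Theorem 2 above.

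REMARK 2. Assumption 1 is used only through (2.5), which may be assumed in its place, as in [3, Remark 2].

The next two examples illustrate Assumption 2. They are not needed in the proofs.

EXAMPLE 1. The Kolmogorov–Smirnov and $L^p$ seminorms of [3, Example 1] satisfy (2.9) with $\mathcal F=\{\mathbb 1_{(-\infty,x)}:x\in\mathbb R\}$. For this family, Assumption 1 implies Assumption 2 with $J=J(\eta)=\lceil2/\eta\rceil$.

Indeed, put $x_0=-\infty$ and $x_J=\infty$, and for $0<j<J$ let $x_j$ be the least $x$ with $(P_n+Q_n)((-\infty,x])\ge j\eta$. The brackets $[\mathbb 1_{(-\infty,x_{j-1}]},\mathbb 1_{(-\infty,x_j)}]$ with $x_{j-1}<x_j$ cover $\mathcal F$ and have $(P_n+Q_n)(u-l)\le\eta$. Their end points are bounded pointwise limits of members of $\mathcal F$, so (2.5) gives (2.8) with $A^2=2C_0^2$. Under (2.6), Theorem 2 therefore yields the rate $n^{-1}b_n^{-3/\bar\rho}$ whenever $v_n/b_n^3\to0$.

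EXAMPLE 2. Let $X_i=(\xi,e_{i1},e_{i2},\dots)$, where $\xi$ is uniform on $[0,1)$, the $e_{ij}$ take the values $\pm1$, and $\xi$ and the $e_{ij}$ are all independent. Let $\mathbb Ee_{ij}=0$, except that $\mathbb Ee_{i1}=1/2$ for $i>\tau$. The two marginal laws $P$ and $Q$ do not depend on $n$. List the half-open dyadic subintervals of $[0,1)$ as $B_1=[0,1),B_2,\dots$, and set

$$f_j(x,e_1,e_2,\dots)=\mathbb 1_{B_j}(x)e_j,\qquad\mathcal F=\{f_j:j\ge1\},\qquad N(\nu)=\sup_j|\nu(f_j)|.$$

Then $|f_j|\le1$, all the correlations in (2.4) vanish, and $N(P-Q)=1/2$. All but $2^p-1$ of the $f_j$ lie in one of the $2^p$ brackets $[-\mathbb 1_B,\mathbb 1_B]$ with $B$ dyadic of length $2^{-p}$. Hence the bracketing numbers in $L^1(P+Q)$ are $O(1/\eta)$. The printed hypotheses of [3, Theorem 2] thus hold with $b_n=1/4$ and $\varepsilon_n=1/\ln n$.

However, $\xi$ lies in infinitely many $B_j$. So almost surely every vector in $\{-1,1\}^n$ occurs as $(f_j(X_i))_{i\le n}$ for some $j$. It follows that $N(D_k)=2[(k/n)(1-k/n)]^{1-\gamma}$, and $\hat\theta_n=[n/2]/n$ whatever the value of $\theta$. Thus (2.8) cannot be dropped.

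The idea of the proofs is as follows. Up to a factor not depending on $k$, the measure $D_k$ is a cumulative sum $T_k$ divided by $[k(n-k)]^\gamma$. For $k=s\tau$ with $s<1$, the mean of $T_k$ is exactly $s$ times the mean of $T_\tau$. To be preferred to $\tau$, however, the location $k$ must satisfy $N(T_k)\ge s^\gamma N(T_\tau)$. The noise must fill the gap $s^\gamma-s$, which is at least $(1-\gamma)s^\gamma(1-s)$. The factor $s^\gamma$ governs the end of the sample and produces the condition on $v_n$. The factor $1-s$ governs the neighborhood of $\tau$ and produces the rate.

**3. Proofs.** We write $\rho$ for $\bar\rho$, so that $0<\rho<1$. The letter $K$ denotes constants depending only on $\rho$ and $\gamma$, and a maximum over an empty set is zero. Put

$$T_k=\sum_{i\le k}\delta_{X_i}-\frac kn\sum_{i\le n}\delta_{X_i},\qquad\text{so that}\qquad D_k=\frac{n^{2\gamma-1}}{[k(n-k)]^\gamma}\,T_k.$$

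We need two lemmas. The first holds for every outcome and every seminorm.

LEMMA 1. *Let $1\le k<n$, $k\ne\tau$. Put $I=(0,k]$ and $I'=(k,\tau]$ if $k<\tau$, and put $I=(k,n]$ and $I'=(\tau,k]$ if $k>\tau$. If $N(D_k)\ge N(D_\tau)$, then*

$$(1-\gamma)\frac{N(T_\tau)}n\le\frac{N(S_I)}{n^{1-\gamma}|I|^\gamma}+\frac{N(S_{I'})}{|I'|}.\tag{3.1}$$

PROOF. Reversing the sample replaces $k,\tau$ by $n-k,n-\tau$ and changes only the signs of the corresponding $T$'s and $D$'s. We may therefore assume that $s=k/\tau<1$. Since $n-k>n-\tau$, the hypothesis gives $N(T_k)\ge s^\gamma N(T_\tau)$. Since $X_1,\dots,X_\tau$ have the same law,

$$T_k-sT_\tau=\sum_{i\le k}\delta_{X_i}-s\sum_{i\le\tau}\delta_{X_i}=(1-s)S_I-sS_{I'}.$$

The triangle inequality now gives

$$(s^\gamma-s)N(T_\tau)\le(1-s)N(S_I)+sN(S_{I'}).$$

By concavity, $s^{1-\gamma}\le1-(1-\gamma)(1-s)$, so $s^\gamma-s\ge(1-\gamma)s^\gamma(1-s)$. Divide by $ns^\gamma(1-s)$, and use $s^{-\gamma}\le(n/|I|)^\gamma$ and $s^{1-\gamma}/(1-s)\le n/|I'|$. □

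The second lemma concerns nonnegative random variables $Y_I$, indexed by intervals, such that for some $\sigma>0$

$$Y_{I\cup I'}\le Y_I+Y_{I'}\quad\text{for adjacent }I,I',\qquad\mathbb EY_I^2\le\sigma^2|I|^{2-\rho}.\tag{3.2}$$

LEMMA 2. *Assume* (3.2). *Let $I_1\subset\dots\subset I_L$ be intervals with $|I_k|=k$ that have a common first element or a common last element. Then, for $0\le\alpha\le1$ and real $m>0$,*

$$\mathbb E\max_{m\le k\le L}\Big(\frac{Y_{I_k}}{k^\alpha}\Big)^2\le K\sigma^2\sum_{p\ge0:\ m\le2^p<2L}2^{p(2-\rho-2\alpha)}.\tag{3.3}$$

PROOF. By translation and reflection we may assume that $I_k=(0,k]$. Let $Z_p$ be the maximum of $Y_{I_k}$ over $k\le\min(2^p,L)$. The binary expansion of such a $k$ splits $(0,k]$ into blocks of the form $(r2^j,(r+1)2^j]$, with at most one block for each $j=0,\dots,p$. For a given $j$, at most $2^{p-j}$ blocks can occur as $k$ varies. Bounding the largest of their $Y^2$ by the sum, and then using Minkowski's inequality in $j$, we get

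$$(\mathbb EZ_p^2)^{1/2}\le\sum_{j=0}^p2^{(p-j)/2}\,\sigma2^{j(1-\rho/2)}\le\frac{\sigma2^{p(1-\rho/2)}}{1-2^{-(1-\rho)/2}}.$$

For $m\le k\le L$, choose $p$ with $k\le2^p<2k$. Then $m\le2^p<2L$ and $(Y_{I_k}/k^\alpha)^2\le4\cdot2^{-2p\alpha}Z_p^2$. Summing over these $p$ and taking expectations proves (3.3). □

3.1. *A finite-sample bound.* Put $\lambda_n=(1-\gamma)\theta_n(1-\theta_n)$.

PROPOSITION 1. *Suppose that $(Y_I)$ satisfies* (3.2) *and that, for some $\eta\ge0$,*

$$N(S_I)\le Y_I+\eta|I|\qquad\text{for all intervals }I.\tag{3.4}$$

*Then, for all $m>0$ and all $b>0$ with $6\eta\le\lambda_nb$,*

$$\mathbb P\big[n|\hat\theta_n-\theta_n|\ge m,\ N(P_n-Q_n)>b\big]\le\frac{K\sigma^2}{\lambda_n^2b^2}\,(m^{-\rho}+v_n).\tag{3.5}$$

PROOF. Let $U$ be the maximum of $Y_I/(n^{1-\gamma}|I|^\gamma)$ over the intervals that contain $1$ or $n$. By (3.4), each of these intervals satisfies

$$\frac{N(S_I)}n\le\frac{N(S_I)}{n^{1-\gamma}|I|^\gamma}\le U+\eta.$$

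Let $V$ be the maximum of $Y_{I'}/|I'|$ over the intervals of the form $(k,\tau]$ or $(\tau,k]$ with length at least $m$. Each of these satisfies $N(S_{I'})/|I'|\le V+\eta$. From the definition of $T_\tau$,

$$T_\tau=n\theta_n(1-\theta_n)(P_n-Q_n)+(1-\theta_n)S_{(0,\tau]}-\theta_nS_{(\tau,n]}.$$

On the event in (3.5), this identity and Lemma 1 with $k=n\hat\theta_n$ give

$$\lambda_nb<(1-\gamma)\frac{N(T_\tau)}n+U+\eta\le2U+V+3\eta.$$

Hence $\max(U,V)>\lambda_nb/6$. By Markov's inequality, the probability in (3.5) is at most $36(\lambda_nb)^{-2}(\mathbb EU^2+\mathbb EV^2)$.

Each of $U$ and $V$ is a maximum over two nested sequences of intervals. Lemma 2, with $\alpha=1$ for $V$ and with $\alpha=\gamma$ and lower limit $1$ for $U$, gives

$$\mathbb EV^2\le K\sigma^2\sum_{2^p\ge m}2^{-p\rho}\le K\sigma^2m^{-\rho},$$

$$\mathbb EU^2\le K\sigma^2n^{2\gamma-2}\sum_{1\le2^p<2n}2^{p(2-\rho-2\gamma)}\le K\sigma^2v_n.$$

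For the last step, note that the geometric sum is $O(n^{2-\rho-2\gamma})$, $O(1+\ln n)$ or $O(1)$ according as $2-\rho-2\gamma$ is positive, zero or negative. □

Now let $\sigma=\sigma_n$ and $\eta=\eta_n$ depend on $n$. Suppose that (2.6) holds, that $6\eta_n\le\lambda_nb_n$ for large $n$, and that $\sigma_n^2v_n/b_n^2\to0$. Taking $b=b_n$ and $m=M(\sigma_n/b_n)^{2/\rho}$ in (3.5) gives, for every $M>0$,

$$\limsup_{n\to\infty}\mathbb P\big[n|\hat\theta_n-\theta_n|\ge M(\sigma_n/b_n)^{2/\rho}\big]\le\frac{KM^{-\rho}}{\theta^2(1-\theta)^2}.$$

If moreover $b_n/\sigma_n$ is bounded, the rounding error $|\theta_n-\theta|\le1/n$ is absorbed, and

$$\hat\theta_n-\theta=O_p\big(n^{-1}(\sigma_n/b_n)^{2/\rho}\big).\tag{3.6}$$

In both theorems $N(P_n-Q_n)$ is bounded by a constant, because $|(P_n-Q_n)(f)|\le2\|f\|$. So $b_n$ is bounded, by (2.6). It only remains to choose $Y_I$.

3.2. *Proof of Theorem* 1. Take $Y_I=\sum_fd(f)|S_I(f)|$, which is subadditive. By (2.5) and Minkowski's inequality, (3.2) holds with the constant $\sigma=C_0\sum_fd(f)\|f\|$. By (2.7), condition (3.4) holds with $\eta=0$. Now (3.6) is the assertion. □

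3.3. *Proof of Theorem* 2. Take the brackets of Assumption 2 for $\eta=\eta_n$, and let $Y_I$ be the maximum of $|S_I(g)|$ over their end points $g$. This is subadditive. There are at most $2J(\eta_n)$ end points, so summing (2.8) over them gives (3.2) with $\sigma_n^2=2A^2J(\eta_n)$. If $f$ lies in the bracket $[l,u]$, then

$$S_I(l)-\eta_n|I|\le S_I(f)\le S_I(u)+\eta_n|I|.$$

Together with (2.9), this gives (3.4). Finally, $6\eta_n\le\lambda_nb_n$ for large $n$, because $\lambda_n\to(1-\gamma)\theta(1-\theta)$. Again (3.6) is the assertion. □
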